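# Locally D-optimal saturated designs for the $p$-step-ahead algorithm in multiple Poisson regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each iteration of the $p$-step-ahead algorithm of Freise, Gaffke and Schwabe needs a design that maximizes the D-criterion among the saturated designs. For first order Poisson regression on a box, this nonconvex problem had been solved for two covariates, and for effects so large that the solution is D-optimal among all designs. In both situations the solution is the corner design, which varies one factor at a time. Here the parameter points at which the corner design solves the problem are determined for any number of covariates. It does so if and only if it cannot be improved by moving its corner point, and this is a condition on the five smallest standardized slopes. For two-level factors the condition says that the products of the three, four and five smallest rate ratios are at least $4$, $9$ and $16$. For up to four covariates the problem is also solved when the condition fails. If all rate ratios exceed $1.7453\ldots$, the algorithm eventually uses corner designs only, the maximum likelihood estimator is asymptotically normal, and the limiting D-efficiency is at least $0.8726\ldots$, whatever the number of covariates. Both constants are sharp.

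## 1 Introduction

Locally D-optimal designs for Poisson regression with $d$ covariates on a box were studied by Russell, Woods, Lewis and Eccleston [7]. Let $c_j$ be the absolute value of the $j$-th slope times the length of the $j$-th side. They showed that a certain saturated design, here called the corner design, is locally D-optimal when all $c_j\ge2$. For two-level factors, Graßhoff, Holling and Schwabe [4] proved local D-optimality of the corresponding design when $(1+e^{-c_j})(1+e^{-c_l})\le2$ for all $j\ne l$. Kahle, Oelbermann and Schwabe [6] treated models with interactions. These results concern optimality among all approximate designs, and they rest on the equivalence theorem.

The $p$-step-ahead algorithm of Freise, Gaffke and Schwabe [3] raises a different problem. Its next batch of $p=d+1$ points must be best among the *saturated* designs, whether or not that design is optimal among all designs. The asymptotic normality proved in [3] further requires that all best saturated designs have the same information matrix. The problem is not convex, and in general one resorts to heuristics, see Harman and Rosa [5]. For two covariates and nonzero slopes, Lemma A.2 of [3] shows that the corner design is always the unique solution. It is noted in [3] that a remark in [7] covers this case without a proof. For general $d$ the answer must depend on the slopes, because at zero slopes the problem is Hadamard's maximal determinant problem.

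In the present paper we ask for which slopes the batch of the algorithm is the corner design. An obvious necessary condition is that no gain results from moving the single point at the corner. We show that this condition is also sufficient, in every dimension. For equal $c_j=c$ and $d\ge5$ it reads $c\ge0.5569\ldots$, whereas the corner design cannot be D-optimal among all designs unless $c\ge\ln(1+\sqrt2)=0.8813\ldots$

The core of the proof is a determinant inequality. The closest earlier results concern 0-1 matrices of order $n$ with at most $n+m$ ones. Following a conjecture of Bruhn and Rautenbach [2], Shitov [8] bounded their determinants by $3^{m/4}$, and Araujo, Balogh and Wang [1] by $2^{m/3}$. From [8] and [1] we take the idea of an induction that expands along a line and accounts for the deleted entries. Their bounds do not settle our problem, since they charge for the intercept column and thus exceed the determinant of the corner design by a factor of at least $2^{d/3}$. Our inequality has a free intercept column, unequal column weights and fractional entries.

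Section 2 introduces the model and the conditions. Section 3 translates the problem into one on matrices and states four lemmas. The best saturated designs are described in Section 4, and the consequences for the algorithm in Section 5. All proofs are collected in the appendix.

## 2 General framework

Let $\mathcal X=[0,b_1]\times\dots\times[0,b_d]$, where all $b_j>0$, and let $p=d+1$. The response at $x\in\mathcal X$ is Poisson distributed with mean
$$\mu(x,\theta)=\exp(\vartheta_0+\vartheta_1x_1+\dots+\vartheta_dx_d),\qquad \theta=(\vartheta_0,\dots,\vartheta_d)^{\mathsf T}.$$
With $f_\theta(x)=\mu(x,\theta)^{1/2}(1,x_1,\dots,x_d)^{\mathsf T}$, a design $\xi$ has the information matrix $M(\xi,\theta)=\int f_\theta f_\theta^{\mathsf T}\,d\xi$. A design with exactly $p$ support points is saturated. As in [3], a *locally D-optimal saturated design* at $\theta$ is a maximizer of $\det M(\eta,\theta)$ over the saturated designs $\eta$. It gives equal weights to $p$ points that maximize
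$$\big|\det\big[f_\theta(x^{(1)}),\dots,f_\theta(x^{(p)})\big]\big|. \tag{2.1}$$

We consider parameter points with nonzero slopes. After reflecting coordinates we may assume $\vartheta_j<0$ for $1\le j\le d$. Put
$$c_j=|\vartheta_j|b_j,\qquad c_j^*=\min\{c_j,2\},\qquad b_j^*=c_j^*/|\vartheta_j|,$$
and number the covariates so that $c_1\le\dots\le c_d$. Thus $e^{c_j}$ is the rate ratio between the ends of the $j$-th side.

Design points will be written in the coordinates $u_j=x_j/b_j^*$. The sum of the components of $u$ is denoted by $|u|$, the unit vectors by $\mathbf e_j$, and the vector of ones by $\mathbf 1$. For $u\in[0,1]^d$ with $|u|\ne1$, let $\eta[u]$ be the equally weighted design on $u,\mathbf e_1,\dots,\mathbf e_d$. The *corner design* is $\eta[0]$.

For $0\le s\le d$ define
$$C(s)=\min\Big\{\sum_{j=1}^d c_j^*u_j:\ u\in[0,1]^d,\ |u|=s\Big\}.$$
The minimum is attained at $u(s)=(1,\dots,1,s-\lfloor s\rfloor,0,\dots,0)$. So $C$ is the convex, piecewise linear function through the partial sums $c_1^*+\dots+c_m^*$. We use two exchange conditions and one condition from [3].

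*Condition* (E)$(\theta)$. $\ C(s)\ge2\ln(s-1)$ for all real $s$ with $2\le s\le\min\{d,5\}$.

*Condition* (E\*)$(\theta)$. The same inequalities hold strictly.

*Condition* (SD)$(\theta)$. All locally D-optimal saturated designs at $\theta$ have the same information matrix at $\theta$.

For $d\le2$, condition (E\*) always holds. The tangents of the logarithm give, for $\alpha>0$ and $s>1$,
$$\ln(s-1)\le\alpha s-\beta(\alpha),\qquad\text{where }\ \beta(\alpha)=1+\alpha+\ln\alpha, \tag{2.2}$$
with equality exactly at $s=1+1/\alpha$. Let $\alpha_0=0.27846\ldots$ be the zero of $\beta$, and let
$$c_0=2\alpha_0=0.5569\ldots,\qquad e^{c_0}=1.7453\ldots$$

*Example 1: A common lower bound on the slopes.* By (2.2), condition (E) holds if all $c_j\ge c_0$, and (E\*) holds if all $c_j>c_0$. The function $\ln(s-1)/s$ increases up to $s=1+1/\alpha_0=4.59\ldots$ and then decreases. So for equal values $c_j=c$, condition (E) is equivalent to
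$$c\ge\tfrac23\ln2\quad(d=3),\qquad c\ge\tfrac12\ln3\quad(d=4),\qquad c\ge c_0\quad(d\ge5).$$

*Example 2: Noninteger values of $s$ matter.* Let $d=3$ and $(c_1,c_2,c_3)=(0.1,0.1,1.2)$. The inequality in (E) holds at $s=2$ and $s=3$. It fails at $s=8/3$, where $C(s)=1<2\ln(5/3)$. ∎

## 3 Some basic properties of the optimization problem

Let $\mathcal U_d$ be the set of $(d+1)\times d$ matrices $U=(u_{ij})$ with entries in $[0,1]$. The rows represent design points, and the column sums are denoted by $r_1,\dots,r_d$. For a vector $w$ of nonnegative weights define
$$D(U)=\big|\det[\mathbf 1,U]\big|,\qquad R_w(U)=D(U)\exp\Big(-\sum_{j=1}^dw_j(r_j-1)\Big),$$
$$R^*(w)=\max_{U\in\mathcal U_d}R_w(U),\qquad \Gamma(w)=\max_{u\in[0,1]^d}\big||u|-1\big|\,e^{-w^{\mathsf T}u}.$$
For $d=0$ all these quantities equal $1$. The matrix with rows $u,\mathbf e_1,\dots,\mathbf e_d$ has
$$R_w(U)=\big||u|-1\big|\,e^{-w^{\mathsf T}u}. \tag{3.1}$$
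Hence $R^*(w)\ge\Gamma(w)\ge1$. Deleting components of $w$ cannot increase $\Gamma(w)$.

**Lemma 3.1.** *Let $w_j=c_j^*/2$ for $1\le j\le d$.*

*(i) The locally D-optimal saturated designs at $\theta$ are the equally weighted designs on the rows of the maximizers of $R_w$ over $\mathcal U_d$.*

*(ii) Condition (E)$(\theta)$ is equivalent to $\Gamma(w)=1$. Under (E\*)$(\theta)$ one has $\Gamma((1-\varepsilon)w)=1$ for some $\varepsilon\in(0,1)$.*

The next lemma describes a smallest counterexample to the equality $R^*=\Gamma$. Call $w\in[0,1]^d$ *critical* if $R^*(w)>\Gamma(w)$, while $R^*(w')\le\Gamma(w)$ for every proper subvector $w'$. An entry is *fractional* if it lies in $(0,1)$. A maximizer of $R_w$ is *extremal* if no other maximizer has fewer fractional entries. Column $j$ is *short* if $r_j<2$.

Whenever $D(U)>0$, we denote the entries of $[\mathbf 1,U]^{-1}$ by $g_{ji}$, where $0\le j\le d$ and $1\le i\le d+1$. Replacing column $j$ of $U$ by a vector $y$ multiplies the determinant by $\sum_ig_{ji}y_i$.

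**Lemma 3.2.** *Let $w$ be critical and $U$ extremal.*

*(i) If $u_{ij}>0$ then $g_{ji}\ge w_j$, with equality if $u_{ij}$ is fractional. Moreover, $r_j>1$ and $w_jr_j\le1$ for all $j$.*

*(ii) Each row and each column contains at most one fractional entry.*

*(iii) A short column $j$ has exactly two nonzero entries: a one in some row $a(j)$ and a fractional entry in some row $i(j)$. Row $a(j)$ contains no fractional entry. Every $l$ in the set $T(j)=\{l\ne j:u_{a(j),l}=1\}$ satisfies*
$$w_l<\min\{w_j,\ w_j-1-\ln w_j\}.$$

*(iv) Different short columns $j$ have different sets $T(j)$.*

The induction step uses the following bound, which removes two rows and two columns.

**Lemma 3.3.** *Let $d\ge2$, $U\in\mathcal U_d$ and $D(U)>0$. Fix a column $j$ and rows $i_1\ne i_2$. For $h\ne j$, let $U^{(h)}$ arise by deleting these rows and the columns $j,h$. Let $w^{(h)}$ be the corresponding subvector of $w$, and assume $R_{w^{(h)}}(U^{(h)})\le1$ for all $h\ne j$.*

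*Let $v$ be row $i_1$ minus row $i_2$, possibly plus a multiple of the difference of two of the remaining rows. Put $m_l=u_{i_1l}+u_{i_2l}$. Then*
$$(g_{ji_1}+g_{ji_2})\,R_w(U)\le e^{-w_j(r_j-1)}\sum_{h\ne j}|v_h|E_h,$$
*where*
$$E_h=\exp\Big(-w_h(r_h-1)-\sum_{l\ne j,h}w_lm_l\Big).$$

Finally, the weights can be reduced to a one-parameter family. For $d\ge2$ and $\alpha_0\le\alpha\le1$ define $w^\alpha$ by
$$w_1^\alpha=\max\{0,-1-\ln\alpha\},\qquad w_2^\alpha=\min\{\alpha,\ \alpha-1-\ln\alpha\},\qquad w_j^\alpha=\alpha\quad(j\ge3).$$
One has $0\le w_1^\alpha\le w_2^\alpha\le\alpha$ and
$$\sum_{j=1}^d(\alpha-w_j^\alpha)=\beta(\alpha). \tag{3.2}$$
By (2.2) and (3.2), $\Gamma(w^\alpha)=1$.

**Lemma 3.4.** *Let $d\ge2$, $0\le w_1\le\dots\le w_d\le1$ and $\Gamma(w)=1$. There is an $\alpha\in[\alpha_0,1]$ such that $R_w(U)\le R_{w^\alpha}(U)$ for every $U\in\mathcal U_d$ with $r_1\ge\dots\ge r_d\ge1$.*

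## 4 Locally D-optimal saturated designs

The main result is first stated as a determinant inequality.

**Theorem 4.1.** *Let $w\in[0,1]^d$. If $d\le4$, or if $\Gamma(w)=1$, then $R^*(w)=\Gamma(w)$. In particular, for every $d$ the inequality*
$$\big|\det[\mathbf 1,U]\big|\le\exp\Big(\sum_{j=1}^dw_j(r_j-1)\Big) \tag{4.1}$$
*holds for all $U\in\mathcal U_d$ if and only if $|u|-1\le e^{w^{\mathsf T}u}$ for all $u\in[0,1]^d$.*

In terms of designs this gives the following.

**Theorem 4.2.** *Consider the model of Section 2 with any number $d$ of covariates.*

*(i) The corner design is a locally D-optimal saturated design at $\theta$ if and only if (E)$(\theta)$ holds.*

*(ii) Under (E\*)$(\theta)$ it is the only one, so that (SD)$(\theta)$ holds. If (E)$(\theta)$ holds but (E\*)$(\theta)$ does not, then (SD)$(\theta)$ fails.*

*(iii) Let $d\le4$ and suppose that (E)$(\theta)$ fails. Let $s^*$ maximize the concave function $2\ln(s-1)-C(s)$ on $[2,d]$. Then $\eta[u(s^*)]$ is a locally D-optimal saturated design at $\theta$.*

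*Example 2 (continued).* Here $s^*=8/3$. A best saturated design consists of the three unit vectors and the point $(1,1,2/3)$, which is not a vertex of the box. ∎

*Remark.* Part (iii) does not extend to $d=5$. There is a 0-1 matrix of order five with determinant $5$, so $R^*(0)\ge5>4=\Gamma(0)$. By continuity, $R^*(w)>\Gamma(w)$ for small $w$. We do not determine the best saturated design when $d\ge5$ and (E) fails. ∎

For two-level factors the experimental region is $\{0,b_1\}\times\dots\times\{0,b_d\}$. The corner design then consists of the origin and its $d$ neighbouring vertices, and the $c_j$ are not truncated.

**Theorem 4.3.** *For two-level factors, the corner design is a locally D-optimal saturated design at $\theta$ if and only if*
$$c_1+c_2+c_3\ge\ln4,\qquad c_1+\dots+c_4\ge\ln9,\qquad c_1+\dots+c_5\ge\ln16, \tag{4.2}$$
*where inequalities with more than $d$ terms are omitted. If the inequalities are strict, it is the only one.*

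*Remark.* In particular, a 0-1 matrix $U\in\mathcal U_d$ with $d+m$ ones satisfies $|\det[\mathbf 1,U]|\le4^{m/5}$. The matrix with rows $(1,1,1,1,1),\mathbf e_1,\dots,\mathbf e_5$ attains equality. So the base $2^{1/3}$ of [1] becomes $2^{2/5}$ when a column of ones is free of charge. ∎

## 5 Adaptive $p$-step-ahead algorithm

Let $\Theta\subset\mathbb R^p$ be compact, and let the true parameter point $\overline\theta$ be an interior point with nonzero slopes. The algorithm of [3] starts with $n_1$ observations. After $n_k=n_1+(k-1)p$ observations it computes the maximum likelihood estimate $\widehat\theta_k$ over $\Theta$. The next batch is the support of a locally D-optimal saturated design at $\widehat\theta_k$. Given the past, the responses in a batch are independent Poisson variables with means $\mu(x,\overline\theta)$. Let $\xi_k$ be the empirical distribution of the first $n_k$ design points.

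We use two facts from [3] (Corollary 4.1 and Theorems 6.1 and 6.2). First, $\widehat\theta_k\to\overline\theta$ almost surely. Second, if (SD)$(\overline\theta)$ holds with common information matrix $M_{{\rm s}*}$, then $M(\xi_k,\overline\theta)\to M_{{\rm s}*}$ almost surely, and $\sqrt{n_k}(\widehat\theta_k-\overline\theta)$ converges in distribution to ${\rm N}(0,M_{{\rm s}*}^{-1})$.

The D-efficiency of a design is
$${\rm eff}(\xi)=\Big(\det M(\xi,\overline\theta)\Big/\max_{\xi'}\det M(\xi',\overline\theta)\Big)^{1/p},$$
where the maximum is over all designs on $\mathcal X$. Below, $c_j$, $c_j^*$ and $b_j^*$ refer to $\overline\theta$.

**Theorem 5.1.** *Assume (E\*)$(\overline\theta)$.*

*(i) Almost surely, for all large $k$ the next batch is the corner design at $\widehat\theta_k$.*

*(ii) With $a=(1,-1/b_1^*,\dots,-1/b_d^*)^{\mathsf T}$,*
$$\sqrt{n_k}\,(\widehat\theta_k-\overline\theta)\ \xrightarrow{\ \rm d\ }\ {\rm N}\Big(0,\ p\,e^{-\overline\vartheta_0}\Big[aa^{\mathsf T}+{\rm diag}\Big(0,\frac{e^{c_1^*}}{b_1^{*2}},\dots,\frac{e^{c_d^*}}{b_d^{*2}}\Big)\Big]\Big).$$

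*(iii) If all $c_j>c_0$, in which case (E\*)$(\overline\theta)$ is automatic, then*
$$\lim_{k\to\infty}{\rm eff}(\xi_k)\ \ge\ \tfrac12e^{c_0}=0.8726\ldots\quad\text{almost surely.}$$
*No larger constant is valid for all $d$ and all such parameter points.*

*Remark.* Suppose that two of the $c_j$ are below $\ln(1+\sqrt2)$. On the corresponding face of the box the corner design violates the condition of the equivalence theorem, by the computation in Lemma A.3 of [3]. So Theorem 5.1 covers, for every $d\ge2$, an open set of parameter points at which no saturated design is D-optimal among all designs. ∎

## A Appendix

### A.1 Proofs of the lemmas

**Proof of Lemma 3.1.** (i) Let the rows of $U$ be the $p$ design points in the coordinates $u$. Then (2.1) equals $R_w(U)$ times a positive constant. The entries of column $j$ range over $[0,c_j/c_j^*]$, which is $[0,1]$ unless $c_j>2$.

Let $c_j>2$, so that $w_j=1$. If $r_j>1$, dividing column $j$ by $r_j$ multiplies $R_w$ by $e^{r_j-1}/r_j>1$. So a maximizer has $r_j\le1$ in these columns, and therefore belongs to $\mathcal U_d$.

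(ii) Vectors with $|u|\le2$ contribute at most $1$ to $\Gamma(w)$. Hence $\Gamma(w)=1$ if and only if $C(s)\ge2\ln(s-1)$ on $[2,d]$. The function $C(s)/s$ is nondecreasing, and $\ln(s-1)/s$ decreases for $s\ge5$. So the inequality at $s=5$, weak or strict, carries over to larger $s$. If it is strict on the compact interval $[2,d]$, it remains valid for $(1-\varepsilon)C$ with small $\varepsilon$. ∎

**Proof of Lemma 3.2.** (i) The derivative of $\ln R_w$ with respect to $u_{ij}$ is $g_{ji}-w_j$. This gives the first statement, and hence $1=\sum_ig_{ji}u_{ij}\ge w_jr_j$.

By Cramer's rule, $|g_{ji}|D(U)$ is the value of $D$ after deleting row $i$ and column $j$. Since $w$ is critical, it follows that
$$|g_{ji}|<\exp\Big(-w_j(r_j-1)-\sum_{l\ne j}w_lu_{il}\Big). \tag{A.1}$$
Therefore $1<r_je^{-w_j(r_j-1)}$. For $r_j\le1$ the right-hand side is at most $r_je^{1-r_j}\le1$. Thus $r_j>1$.

(ii) If $u_{ij}$ is fractional then $w_j>0$. Otherwise $g_{ji}=0$, and the entry could be set to zero without changing $R_w$.

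Let $(i,j)$ and $(i',l)$ be two different fractional positions, and put
$$\kappa=\frac{g_{ji'}\,g_{li}}{w_jw_l}.$$
Add $\varepsilon/w_j$ to the first entry and $\varepsilon'/w_l$ to the second. By the determinant formula for a rank two update, $R_w$ is multiplied by
$$\big|1+\varepsilon+\varepsilon'+(1-\kappa)\varepsilon\varepsilon'\big|\,e^{-\varepsilon-\varepsilon'}.$$
If $\kappa\ge1$, take $\varepsilon'=-\varepsilon$ and increase $\varepsilon$ until one of the entries reaches $0$ or $1$. The factor is at least $1$, which contradicts extremality. If $\kappa<-1$, take $\varepsilon'=\varepsilon$ small. The factor is $1-(1+\kappa)\varepsilon^2+O(\varepsilon^3)>1$, again a contradiction. So
$$-1\le\kappa<1. \tag{A.2}$$
Two fractional entries in the same row or column would give $\kappa=1$ by (i).

(iii) The form of a short column follows from $1<r_j<2$ and (ii). Write $a=a(j)$, $i=i(j)$, $t=u_{ij}$ and $y=w_jt$. Then $g_{ja}=1-y$. Also $0<y<w_j$ and $y\le1-w_j$, so that $y<1/2$.

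Suppose that $u_{al}$ is fractional. Row $l$ of the inverse is orthogonal to column $j$ of $U$, so $w_l+tg_{li}=0$. For the positions $(i,j)$ and $(a,l)$ this yields $\kappa=-(1-y)/y<-1$, contrary to (A.2).

If $l\in T(j)$, then (A.1) gives $1-y<e^{-y-w_l}$, that is, $w_l<-y-\ln(1-y)$. The last expression is at most $y<w_j$, because $y<1/2$. It increases in $y$, so it is also at most its value $w_j-1-\ln w_j$ at $y=1-w_j$.

(iv) Suppose that $j\ne l$ are short and $T(j)=T(l)$. Then the rows $a(j)$ and $a(l)$ differ by $\mathbf e_j-\mathbf e_l$. Hence $g_{ji}=g_{li}$ for every $i\notin\{a(j),a(l)\}$. This applies to $i(j)$ and $i(l)$, since these rows contain fractional entries. So $g_{j,i(l)}=w_l$ and $g_{l,i(j)}=w_j$. Thus $\kappa=1$, contrary to (A.2). ∎

**Proof of Lemma 3.3.** Replace column $j$ of $U$ by $\mathbf e_{i_1}+\mathbf e_{i_2}$. The absolute determinant becomes $|g_{ji_1}+g_{ji_2}|\,D(U)$. Now subtract row $i_2$ from row $i_1$ and expand along column $j$, which has become a unit vector.

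In the resulting matrix, row $i_1$ has intercept entry zero. Adding a multiple of the difference of two other rows changes neither this entry nor the determinant. So that row may be taken to be $(0,(v_h)_{h\ne j})$. Expanding along it gives
$$(g_{ji_1}+g_{ji_2})\,D(U)\le\sum_{h\ne j}|v_h|\,D(U^{(h)}).$$
By assumption, $D(U^{(h)})\le\exp\big(\sum_{l\ne j,h}w_l(r_l-m_l-1)\big)$. Division by $\exp\big(\sum_lw_l(r_l-1)\big)$ completes the proof. ∎

**Proof of Lemma 3.4.** Let $W$ be the piecewise linear function on $[0,d]$ through the partial sums of $w$, and continue it with slope $1$ beyond $d$. It is convex, with slopes in $[0,1]$. Since $\Gamma(w)=1$, we have $W(s)\ge\ln(s-1)$ on $(1,d]$. This persists beyond $d$, where the logarithm has slope at most $1$.

The convex function $W(s)-\ln(s-1)$ attains its minimum over $(1,\infty)$ at some $s_0$. Then $\alpha=1/(s_0-1)$ is a subgradient of $W$ at $s_0$. So $\alpha\le1$, and for all $s\ge0$,
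$$W(s)\ge\ln(s_0-1)+\alpha(s-s_0)=\alpha s-\beta(\alpha).$$
Taking $s=0$ shows that $\beta(\alpha)\ge0$, that is, $\alpha\ge\alpha_0$.

The first partial sum of $w^\alpha$ is $\max\{0,\alpha-\beta(\alpha)\}$, and the $m$-th is $\alpha m-\beta(\alpha)$ for $m\ge2$. None of them exceeds the corresponding partial sum of $w$. Since the numbers $r_j-1$ are nonnegative and nonincreasing, summation by parts gives $\sum_jw_j^\alpha(r_j-1)\le\sum_jw_j(r_j-1)$. ∎

### A.2 Proofs of the theorems

**Proof of Theorem 4.1.** Step 1 treats $d\le4$. Steps 2 to 4 exclude a counterexample with $d\ge5$ and $\Gamma(w)=1$.

*Step 1: At most four covariates.* Take a counterexample with $d\le4$ minimal. Then $w$ is critical. Let $U$ be extremal and put $t_j=\min\{r_j-1,1\}>0$. It suffices to show that $D(U)\le\Gamma(w)e^{w^{\mathsf T}t}$.

Round the fractional entries independently to $0$ or $1$, preserving their expectations, and call the result $U'$. By multilinearity, $D(U)\le\mathbb E\,D(U')$. Let $N$ be the number of columns of $U'$ with at least two ones. By Lemma 3.2, $N$ is a sum of independent Bernoulli variables with means $t_j$, and the other columns are unit vectors. Expanding along those, we see that $D(U')$ is zero or equals $D(V)$ for a 0-1 matrix $V\in\mathcal U_N$.

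Hadamard's inequality, applied after recoding the entries as $\pm1$, gives $D(V)\le2^{-N}(N+1)^{(N+1)/2}$. Since $D(V)$ is an integer and $N\le4$,
$$D(U)\le\mathbb E\max\{1,N-1\}. \tag{A.3}$$

For $d\le2$ this is the required bound. For $d=3$ the right-hand side is $1+t_1t_2t_3$. Arrange that $t_1\ge t_2\ge t_3$ and put $s=t_3/t_2$. The function $\tau\mapsto\ln(1+s\tau^2)$ is convex on $[0,1]$ and vanishes at $0$. Hence
$$\ln D(U)\le\ln(1+st_2^2)\le t_2\ln(1+s)\le t_2\big(\ln\Gamma(w)+w_1+w_2+sw_3\big)\le\ln\Gamma(w)+w^{\mathsf T}t.$$

Let $d=4$. No set $T(j)$ contains a short column $l$. Indeed, this would give $a(l)=a(j)$ and $j\in T(l)$, and so $w_l<w_j<w_l$. If at least three columns were short, at most two sets would therefore be available as $T(j)$, contrary to Lemma 3.2(iv). Thus $N\ge2$ always, and (A.3) gives $D(U)\le|t|-1\le\Gamma(w)e^{w^{\mathsf T}t}$.

*Step 2: Choice of a column and two rows.* Suppose that $\Gamma(w)=1<R^*(w)$, with $d$ minimal. Then $d\ge5$ and $w$ is critical. Arrange the weights in nondecreasing order. Reordering the columns of a matrix by nonincreasing sums cannot decrease $R_w$. So there is an extremal matrix with $r_1\ge\dots\ge r_d>1$.

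By Lemma 3.4, some $w^\alpha$ is a counterexample as well, and it is again critical. From now on let $w=w^\alpha$, and let $U$ be extremal for these weights, with nonincreasing column sums.

For a short column $h$, Lemma 3.2(iii) shows that every $l\in T(h)$ has $w_l<w_2$. Hence
$$T(h)\subseteq\{1\}. \tag{A.4}$$
By Lemma 3.2(iv) there are at most two short columns. Let $j$ be the last column that is not short. Then $j\ge3$ and $w_j=\alpha$. Write $r_j=2+\delta$ with $\delta\ge0$. Lemma 3.2(i) gives
$$\alpha(2+\delta)\le1,\qquad\text{in particular }\ \alpha\le1/2. \tag{A.5}$$

Column $j$ contains at least two ones. Among their rows choose $i_1,i_2$ with the largest values of $g_{ji}$, and put
$$L=(g_{ji_1}+g_{ji_2})\,e^{\alpha\delta}.$$
By Lemma 3.2(i) these are the two largest values on the support of the column. Since $\sum_ig_{ji}u_{ij}=1$, their sum is at least $2/r_j$. The function $e^{\alpha r}/r$ is minimal at $r=1/\alpha$, so
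$$L\ge2\alpha e^{1-2\alpha}. \tag{A.6}$$
If $\delta<1$, the rest of the column is zero or a single fractional entry $\delta$. In that case
$$L=(1-\alpha\delta)e^{\alpha\delta}. \tag{A.7}$$

*Step 3: An upper bound for $L$.* By minimality of $d$, Lemma 3.3 applies. As $R_w(U)>1$, it gives
$$L<e^{-\alpha}\sum_{h\ne j}|v_h|E_h. \tag{A.8}$$
The rows $i_1,i_2$ have a one in column $j\ne1$. By (A.4), neither is the row $a(h)$ of a short column $h$. So a short column can meet these rows only in its fractional entry, and $m_h\in\{0,r_h-1\}$.

Let $\sigma\in[0,1)$ be the largest $m_h$ over the short columns, with $\sigma=0$ if there are none. For $h<j$ put $y_h=|u_{i_1h}-u_{i_2h}|\le\min\{1,m_h\}$, and let
$$P=\exp\Big(-\alpha\sigma-\sum_{h<j}w_hy_h\Big).$$
Short columns have weight $\alpha$, and columns $h<j$ have $r_h\ge2+\delta$. Therefore
$$E_h\le P\quad(h\text{ short},\ m_h>0),\qquad E_h\le Pe^{-w_h(1+\delta-y_h)}\le P\quad(h<j).$$

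We claim that
$$L<e^{-\alpha}P\Big[\sigma+\sum_{h<j}y_he^{-w_h(1+\delta-y_h)}\Big]. \tag{A.9}$$
Start with $v$ equal to row $i_1$ minus row $i_2$. If at most one short column has $m_h>0$, then (A.9) follows at once from (A.8).

Otherwise there are two short columns $h,l$, with $\sigma=m_h\ge m_l>0$. Their fractional entries lie in different rows, so $v_h$ and $v_l$ have opposite signs. By (A.4) and Lemma 3.2(iv), the rows $a(h)$ and $a(l)$ differ by $\mathbf e_h-\mathbf e_l\pm\mathbf e_1$. Add to $v$ the multiple of this difference that makes $v_l=0$. Then $|v_h|=m_h-m_l$ and $|v_1|\le y_1+m_l$. Since $(m_h-m_l)E_h+m_lE_1\le\sigma P$, we again obtain (A.9).

As a function of a single $y_h$, the right-hand side of (A.9) has the form $Ae^{-w_hy_h}+By_h$ with $A\ge0$, and so it is convex. Its maximum over $[0,1]^{j-1}$ is therefore attained at a vertex. Writing $w(S)=\sum_{h\in S}w_h$, we get a set $S\subseteq\{1,\dots,j-1\}$ with
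$$L<G,\qquad\text{where }\ G=e^{-\alpha(1+\sigma)-w(S)}\Big[\sigma+\sum_{h\in S}e^{-w_h\delta}\Big]. \tag{A.10}$$

*Step 4: The inequality $G\le L$.* This will contradict (A.10).

By (A.5), the function $se^{-\alpha s}$ increases on $[0,2]$. If $S$ is empty, then $G\le e^{-2\alpha}<2\alpha e^{1-2\alpha}$. If $|S|=1$, then $e^{-w(S)}\le e^{-w_1}\le e\alpha$, and so
$$G\le e\alpha\,(1+\sigma)e^{-\alpha(1+\sigma)}\le2\alpha e^{1-2\alpha}.$$
In both cases $G\le L$ by (A.6).

Let $|S|\ge2$. From (3.2) and (2.2),
$$\alpha(1+\sigma)+w(S)\ge\alpha(1+\sigma+|S|)-\beta(\alpha)\ge\ln(\sigma+|S|).$$
So $G$ is at most the weighted mean of the number $1$, with weight $\sigma$, and the numbers $e^{-w_h\delta}$, $h\in S$, with weight one each. This mean does not decrease if we raise $\sigma$ to $1$ and then keep only the three largest numbers. Thus
$$G\le\tfrac13\big(1+e^{-w_1\delta}+e^{-w_2\delta}\big). \tag{A.11}$$

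Suppose that $\delta\ge1$. Then $\alpha\le1/3$ by (A.5), so $w_1=-1-\ln\alpha$ and $w_2=\alpha$. By (A.11) and (A.6) it suffices to check that
$$\tfrac13(1+e\alpha+e^{-\alpha})\le2\alpha e^{1-2\alpha}\qquad(\alpha_0\le\alpha\le1/3).$$
The left-hand side is convex and the right-hand side is concave, so the end points decide. At $\alpha_0$ the two sides are $0.837\ldots$ and $0.867\ldots$, and at $1/3$ they are $0.874\ldots$ and $0.930\ldots$

Suppose finally that $\delta<1$. Put $z=\alpha\delta$. By (A.5), $z\le\min\{\alpha,1-2\alpha\}\le1/3$. Then (A.7) gives
$$1-L=\int_0^zse^s\,ds\le0.7z^2=0.7\,\alpha z\,\delta.$$
On the other hand, (A.11) and concavity in $\delta$ give
$$1-G\ge\tfrac13(1-e^{-w_2\delta})\ge\tfrac13(1-e^{-w_2})\,\delta.$$
If $\alpha\le0.4$, then $\alpha z\le1/9$ and $w_2\ge\alpha_0$. Hence $1-L\le0.078\,\delta$ and $1-G\ge0.080\,\delta$. If $0.4\le\alpha\le0.5$, then $\alpha z\le0.08$ and $w_2\ge\ln2-\frac12$. Hence $1-L\le0.056\,\delta$ and $1-G\ge0.058\,\delta$. So $G\le L$ in every case. ∎

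**Proof of Theorem 4.2.** Let $w_j=c_j^*/2$. Parts (i) and (iii) follow from Lemma 3.1, Theorem 4.1 and (3.1).

For (ii), assume (E\*) and let $U$ be any maximizer, so that $R_w(U)=1$. All $r_j\ge1$, because dividing a column with $r_j<1$ by $r_j$ would multiply $R_w$ by at least $e^{r_j-1}/r_j>1$. Theorem 4.1, applied to $(1-\varepsilon)w$, gives
$$1=R_w(U)\le\exp\Big(-\varepsilon\sum_jw_j(r_j-1)\Big).$$
Hence all $r_j=1$ and $D(U)=1$.

Now $\det[\mathbf 1,U]$ is a convex combination, with positive coefficients, of the determinants $\det[\mathbf 1,\mathbf e_{i_1},\dots,\mathbf e_{i_d}]\in\{0,\pm1\}$, where $i_j$ runs through the support of column $j$. So these determinants are all nonzero and equal.

Suppose that the support of column $j$ contains two rows $i,i'$. With the other indices fixed, the $d+1$ indices are distinct, and so $\mathbf e_i+\mathbf e_{i'}+\sum_{l\ne j}\mathbf e_{i_l}=\mathbf 1$. The two corresponding determinants then add up to zero, which is impossible. Thus the columns are distinct unit vectors, and $U$ represents the corner design.

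If (E) holds but (E\*) does not, then $C(s)=2\ln(s-1)$ for some $s$, and $s>2$ because $C(2)>0$. By (3.1), $\eta[u(s)]$ is optimal as well. Its information matrix has a nonzero entry for the pair $(\vartheta_1,\vartheta_2)$, while that entry is zero for the corner design. So (SD) fails. ∎

**Proof of Theorem 4.3.** Put $u_j=x_j/b_j$ and $w_j=c_j/2$. The problem is to maximize $R_w$ over the 0-1 matrices in $\mathcal U_d$. The necessity of (4.2) follows from (3.1). As in Lemma 3.1(ii), condition (4.2) implies
$$w(S)\ge\ln(|S|-1)\quad\text{for all index sets }S\text{ with }|S|\ge2. \tag{A.12}$$

We prove $R_w(U)\le1$ by induction on $d$, for all nonnegative weights satisfying (A.12). The case $d=0$ is trivial. Assume $D(U)>0$. Replacing a column by its complement preserves $D$, so we may assume $1\le r_l\le(d+1)/2$ for all $l$. If some $r_l=1$, expand along that column and apply the induction hypothesis.

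Otherwise let $r_j=2+\delta$ be the smallest column sum. Among the rows with a one in column $j$, choose the two with the largest $g_{ji}$. Their values add up to at least $2/r_j$. Let $S$ be the set of columns in which these two rows differ. Lemma 3.3 gives
$$R_w(U)\le\Big(1+\frac\delta2\Big)e^{-w_j\delta}\,e^{-w(S\cup\{j\})}\sum_{h\in S}e^{-w_h\delta}. \tag{A.13}$$
If $\delta=0$, the right-hand side is at most $1$ by (A.12).

If $\delta\ge1$, then $2\le r_l-1\le(d-1)/2$ for all $l$, and in particular $d\ge5$. Put $m=\sum_l(r_l-1)$. For each $h$,
$$m\ge(r_h-1)+2(d-1)\ge5(r_h-1).$$
So the vector with components $5(r_h-1)/m$ lies in $[0,1]^d$ and has sum $5$. Its inner product with $w$ is at least the sum of the five smallest weights, and hence at least $\ln4$.

It follows that $R_w(U)\le R_{\bar w}(U)$, where all components of $\bar w$ equal $\frac15\ln4$. These weights also satisfy (A.12), and they exceed $1/4$. Applying (A.13) to them yields
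$$R_{\bar w}(U)\le(1+\delta/2)\,e^{-\delta/2}\le1.$$

If the inequalities (4.2) are strict, the bound also holds for $(1-\varepsilon)w$ with small $\varepsilon>0$. As in the preceding proof, a maximizer then has all $r_j=1$, and so it is the corner design. ∎

**Proof of Theorem 5.1.** The function $C(s)$ depends continuously on $(s,\theta)$. So (E\*) holds on a neighbourhood of $\overline\theta$, and (i) follows from strong consistency and Theorem 4.2(ii). That theorem also gives (SD)$(\overline\theta)$ with $M_{{\rm s}*}=M(\eta[0],\overline\theta)$. Inverting this matrix yields (ii). Moreover, ${\rm eff}(\xi_k)\to{\rm eff}(\eta[0])$ almost surely, and it remains to bound this limit.

We work in the coordinates $u$ and may take $\overline\vartheta_0=0$. Then $\det M(\eta[0],\overline\theta)=p^{-p}\prod_je^{-c_j^*}$. Put
$$\rho=e^{c_0}<\tfrac74,\qquad v_j=c_j^*u_j/c_0,\qquad t=\sum_jv_j,$$
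so that the mean response at $u$ is $\rho^{-t}$. We claim that, on the whole experimental region,
$$\Big(1-\frac t2\Big)^2+\sum_je^{c_j^*}u_j^2\le2\rho^{t-1}. \tag{A.14}$$
The left-hand side is a positive definite quadratic form in $(1,u)$, whose matrix $Q$ has determinant $\prod_je^{c_j^*}$. So (A.14) gives ${\rm tr}\,(QM(\xi,\overline\theta))\le2/\rho$ for every design $\xi$. By the arithmetic-geometric mean inequality,
$$\det M(\xi,\overline\theta)\le(2/\rho)^p\det M(\eta[0],\overline\theta),$$
which is the bound in (iii).

To prove (A.14), note that $c_j^*$ minimizes $e^c/c^2$ over $0<c\le c_j$. Comparing with $c=c_0$ and $c=c_0v_j$ gives $e^{c_j^*}u_j^2\le\chi(v_j)$, where $\chi(v)=\min\{\rho v^2,\rho^v\}$. Define
$$\phi(t)=\rho t^2\ \ (0\le t\le1),\qquad \phi(t)=\rho+\rho(t-1)^2\ \ (1\le t\le2),\qquad \phi(t)=\rho t\ \ (t\ge2).$$
For $t\le1$ we have $\sum_j\chi(v_j)\le\phi(t)$. For $t\ge1$ we have $\sum_j\chi(v_j)\le\max\{\phi(t),\rho^t\}$, as the following three cases show.

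- If $t\le2$ and all $v_j\le1$, then $\sum_jv_j^2\le1+(t-1)^2$.
- If $t\le2$ and some $v_j=v>1$, the sum is at most $\rho^v+\rho(t-v)^2$. This is convex in $v\in[1,t]$, with end values $\phi(t)$ and $\rho^t$.
- If $t\ge2$, then $\chi(v)/v\le\max\{\rho,\rho^t/t\}$ for $0<v\le t$, because $\rho^v/v$ is convex.

For $t\ge1$, inequality (2.2) with $\alpha=\alpha_0$ gives $|t-2|\le e^{\alpha_0(t-1)}$. Hence
$$(1-t/2)^2+\rho^t\le(\tfrac14+\rho)\rho^{t-1}<2\rho^{t-1}.$$
It remains to show that $2\rho^{t-1}-(1-t/2)^2-\phi(t)\ge0$. This function is concave on each of $[0,1]$ and $[1,2]$, since $c_0<1$. Its values at $0,1,2$ are $2/\rho-1$, $\frac74-\rho$ and $0$, all nonnegative. For $t=2+s$ with $s\ge0$, the inequality $c_0>1/2$ gives
$$2\rho^{t-1}\ge2\rho+2\rho c_0s+\rho c_0^2s^2\ge\rho t+s^2/4.$$
This proves (A.14).

For sharpness, let all $c_j=c\in(c_0,2]$ and $d\ge3$. Let $\xi$ give weight $1/p$ to the origin and spread the remaining weight equally over the points $\mathbf e_j+\mathbf e_l$, $j<l$. In the basis $1-|u|/2,u_1,\dots,u_d$ its information matrix is block diagonal, and
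$$\det M(\xi,\overline\theta)=4\,p^{-p}e^{-2cd}\Big(2-\frac2{d-1}\Big)^{d-1}.$$
The corner design has determinant $p^{-p}e^{-cd}$. So $\limsup_{d\to\infty}{\rm eff}(\eta[0])\le e^c/2$. Letting $c$ decrease to $c_0$ completes the proof. ∎
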